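\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Post}{\operatorname{Post}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title[Many control loops on one network]{Many Control Loops on One Network:\\ A Convex Capacity Law for Symbolic Models,\\ Exact up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symbolic design of networked control systems treats one loop at a time and represents the other traffic by a bound on the waiting time. We ask how many channels a collection of loops needs when scheduling and control are designed together, against worst-case delays and disturbances that act on each loop separately. For loops described by finitely many finite-state models with safety or B\"uchi objectives, we prove that the least number of channels lies between $V$ and $V+C$. Here $V$ is a convex, positively homogeneous function of the numbers of loops of each type, and $C$ does not depend on these numbers. The horizon is infinite, the channel limit is hard, every loop must meet its objective, and no stability or mixing is assumed. It follows that $V$ is computable to any accuracy and that, in large systems, independent clusters of bounded size come arbitrarily close to the optimal number of channels per loop. For safety objectives, $V$ is a supremum of linear prices generated by a recursion on a single loop. The results carry over to nonlinear plants with finite input sets, up to an arbitrarily small margin in the disturbance, measurement and precision bounds. Our bound on $C$ is doubly exponential in the size of the models.
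\end{abstract}

\maketitle

\section{Introduction}

A networked control system (NCS) rarely has its network to itself. Borri, Pola and Di Benedetto \cite{BPD12} replaced a nonlinear plant and its network delays by a finite model, designed controllers on this model for specifications given by automata, and applied the method to two loops sharing a network and a processor. In their framework each loop sees the others only through a given bound on its waiting time. Later work removed the stability assumption \cite{BPD19} and built the models from abstractions of the plant alone \cite{ZMKA}, still one loop at a time. This leaves a basic question open: how much network do the loops need \emph{together}, when access is designed along with the controllers? One can solve a game on the product of the models, but this is a new and larger game for every number of loops.

This paper answers the question up to an additive constant. Suppose that there are finitely many types of loop, each described by a finite game with a safety or B\"uchi objective, and that an adversary resolves the uncertainty of each loop separately. Let the vector $z$ count the loops in each initial state, and let $B_*(z)$ be the least number of channels with which all of them can meet their objectives. Our main result, Theorem \ref{main}, is that
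\begin{equation}\label{law}
V(z)\le B_*(z)\le V(z)+C\qquad\text{for every } z,
\end{equation}
where $V$ is convex and positively homogeneous and $C$ is computed from the single-loop models. Thus pooling arbitrarily many copies of a system saves at most $C$ channels per copy, however large the system is.

Three further results follow. First, $V$ can be computed to any accuracy, and independent clusters of bounded size are nearly optimal per loop. Second, for safety objectives $V$ is a supremum of prices obtained from a single loop (Theorem \ref{prices}). Third, the law extends to nonlinear, possibly unstable plants with finite input sets, variable delays and noisy measurements, up to an arbitrarily small margin on which $V$ and $C$ depend (Theorem \ref{ncs}). The lower bound there holds against all causal controllers and schedulers.

Subadditivity shows at once that $B_*(kz)/k$ converges as $k\to\infty$, but it gives no rate and no means of bounding the limit from below. To prove \eqref{law}, indivisible loops must imitate a divisible population forever. A rounding error can arise at every step, the adversary sees it, and nothing in the dynamics need damp it. We construct a strictly submodular function that bounds the error on every set of states and is preserved by the moves of both players. A second argument gives each individual loop its B\"uchi objective within these bounds.

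The closest earlier work is that of Nilsson and Ozay \cite{NO} on counting constraints for large populations. They use deterministic abstractions of incrementally stable systems and seek open-loop schedules, so a fractional solution can be rounded offline. Variable delays make the models of an NCS nondeterministic, and the rounding must then be done online against an adversary. Joint scheduling and control has been studied for invariance of linear plants \cite{BZCF}, and our prices generalize the demand criterion of real-time scheduling \cite{BMR}. Fluid relaxations are classical for restless bandits \cite{WW}, where the idea of following a simulated copy also appears \cite{HXCW}. In that theory the noise is random and the criterion is an expected average. Bounded-error online rounding for one repeated choice is the chairman assignment problem \cite{Tij}. In the population games of \cite{BDGGG} all agents receive the same action, which is a different constraint. We know of no earlier bound of the form \eqref{law} for general adversarial models.

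Section 2 fixes notation and Section 3 describes the NCS. Section 4 introduces games for one loop and for many, and Section 5 reduces the NCS to such games. Section 6 contains the main results. Examples are given in Section 7 and conclusions in Section 8.

\section{Notation}

We write $\mathbb N_0$ for the nonnegative integers, $[a;b]$ for the integers between $a$ and $b$, and $\Vert\cdot\Vert$ for the infinity norm. For $x\in\mathbb R^d$, $[x]_\eta$ is a point of $\eta\mathbb Z^d$ with $\Vert x-[x]_\eta\Vert\le\eta/2$. For a nonnegative vector $z$ indexed by a finite set, $z(W)=\sum_{v\in W}z(v)$ and $|z|$ is the sum of all entries. The unit vector at $v$ is $e_v$.

Two subsets $W,W'$ of the same set \emph{cross} if neither contains the other. A set function $f$ is \emph{submodular with margin $M\ge0$} if
\[
f(W)+f(W')\ge f(W\cup W')+f(W\cap W')+M
\]
whenever $W$ and $W'$ cross. For $M=0$ we say \emph{submodular}. The margin is unchanged if we add a constant or an additive set function, or replace the argument by its complement.

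We use the theorem of B\"uchi and Landweber \cite{BL}: in a perfect-information game on a finite graph with an $\omega$-regular objective, one of the two players has a winning strategy, and the winner and a finite-memory winning strategy can be computed.

\section{Networked control systems with many loops}

The loops share a processor and a network of $B$ channels. Each loop follows the iteration scheme of \cite{BPD12}, with two changes: the waiting time is a decision, and the variable delay is placed after the computation of the command. The components are as follows.

\medskip
\textit{Plant.} The plant is $\dot x=f(x,u)$, with $x\in\mathbb R^d$ and $u$ in a finite set $U$. It is forward complete, and $f$ is locally Lipschitz in $x$. The state reached from $x$ after time $\tau$ under the constant input $u$ is $\mathbf x(\tau,x,u)$.

\medskip
\textit{Holder and sensor.} All loops have the same sampling period $\tau$. Let $x_t$ be the state at the beginning of period $t\in\mathbb N_0$ and $v_t$ the input held during that period, with $v_0$ given.
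\begin{itemize}
\item[(A.1)] The state $x_0$ is within distance $\delta\ge0$ of a nonempty compact set $X_0$, and $\Vert x_{t+1}-\mathbf x(\tau,x_t,v_t)\Vert\le\delta$ for all $t$.
\end{itemize}

\textit{Network.} A loop is initially idle. Whenever it is idle, the processor may start an iteration.
\begin{itemize}
\item[(A.2)] An iteration started at $t$ occupies one channel during the periods $t,\dots,t+N-1$, for an unknown $N\in[N_{\min};N_{\max}]$, where $N_{\min}\ge2$. As in \cite{BPD12}, boundedly many successive dropouts are counted as delay.
\item[(A.3)] At $t+1$ the processor receives a sample $y$ with $\Vert y-x_t\Vert\le\mu$ and chooses $u\in U$. At $t+N$ the holder switches to $u$, the loop becomes idle, and the processor learns this.
\item[(A.4)] The uncertainties of different loops are unrelated: every combination of individually admissible initial states, disturbances, samples and delays can occur.
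\end{itemize}

\textit{Controller.} A controller is any deterministic causal map from the observations of all loops to the decisions for all loops. It \emph{uses $B$ channels} if at most $B$ are ever occupied at once.

\medskip
\textit{Specification.} The specification of a loop is a finite nondeterministic automaton $\mathcal Q$ with initial and marked states, each state being labeled by a point of $\mathbb R^d$. A run $\xi_0,\dots,\xi_t$ from an initial state \emph{matches} $x_0,\dots,x_t$ if the label of $\xi_j$ is within distance $\varepsilon$ of $x_j$ for all $j\le t$. The loop meets $\mathcal Q$ with precision $\varepsilon$ if, for infinitely many $t$, some matching run ends in a marked state. Marked states can express reachability and recurrence. If all states are marked, we speak of a \emph{safety specification}. By K\"onig's lemma, the trajectory must then stay close to an infinite run, as in \cite{BPD19}.

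\medskip
A \emph{type} consists of the data of one loop, including its tolerances $(\delta,\mu,\varepsilon)$. We fix $m$ types.

\begin{problem}\label{problem}
For $n\in\mathbb N_0^m$, consider $n_i$ loops of type $i$. Find the least number $B(n)$ of channels used by a controller under which every loop meets its specification, for all realizations of the uncertainties.
\end{problem}

Given a margin $\theta\in\,]0,1]$, the \emph{hardened} version of a type has tolerances $(\delta+\theta,\mu+\theta,\varepsilon)$, and the \emph{relaxed} version has tolerances $(\delta,\mu,\varepsilon+\theta)$. We write $B^+(n)$ and $B^-(n)$ for the corresponding solutions of Problem \ref{problem}.

\section{Loop games and populations}

\begin{definition}\label{loopgame}
A \emph{loop game} consists of:
\begin{itemize}
\item a finite bipartite directed graph with sides $S$ (decision nodes) and $A$ (outcome nodes), in which every node $v$ has a nonempty successor set $\Post(v)$;
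\item a set $R\subseteq A$ of busy nodes and a set $T\subseteq S$ of accepting nodes.
\end{itemize}
A token is moved along the edges, by the controller from $S$ and by the environment from $A$. We require that from every node the controller can force the token to visit $T$ infinitely often. The game is a \emph{safety game} if $T=S$.
\end{definition}

The requirement says that losing nodes have been removed. Several types of loop are represented by the disjoint union of their games.

\begin{definition}
For $z\in\mathbb N_0^S$, the \emph{population game} starts with $z(s)$ tokens on each $s\in S$. The players alternate and see the whole history. In one move, a player advances every token along an edge chosen for that token. The controller \emph{wins with $B$ channels} if at most $B$ tokens are ever in $R$ at once and every token visits $T$ infinitely often. The least $B$ for which the controller has a winning strategy is $B_*(z)$.
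\end{definition}

The number $B_*(z)$ is computable by \cite{BL}. Extra tokens can be simulated, and disjoint populations can be controlled separately. Therefore
\[
B_*(z)\le B_*(z+z')\le B_*(z)+B_*(z')\le B_*(z)+|z'|.
\]
By Fekete's lemma we may define
\begin{equation}\label{defV}
V(z)=\lim_{k\to\infty}\frac{B_*(kz)}k=\inf_{k\ge1}\frac{B_*(kz)}k .
\end{equation}
This function is homogeneous, subadditive, nondecreasing and $1$-Lipschitz for the $1$-norm. It therefore extends uniquely to a continuous, convex, positively homogeneous function of nonnegative real vectors.

We next introduce two operators on sets. Let $\cF$ be the disjoint union of the power sets of $S$ and $A$, so that each side has its own empty set. A member of $\cF$ is \emph{trivial} if it is empty or a whole side. Define $F:\cF\to\cF$ by
\[
F(W)=\begin{cases}\{s\in S:\Post(s)\subseteq W\},&W\subseteq A,\\
\{a\in A:\Post(a)\cap W\ne\emptyset\},&W\subseteq S.\end{cases}
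\]
Thus $F(W)$ is the set of nodes from which the environment can force the next node into $W$. The map $F$ preserves inclusion and permutes the trivial sets.

A set $W$ is \emph{periodic} if $F^j(W)=W$ for some $j\ge1$. The map $F$ permutes the periodic sets. For periodic $W$ and $j\ge0$, let $W_j$ be the periodic set with $F^j(W_j)=W$. We think of $W_0,W_1,\dots$ as the set $W$ followed forward in time. On periodic sets the map $W\mapsto W_j$ is a power of $F$, so it preserves inclusion.

For periodic $W$, let $G(W)$ be the set of nodes on the side of $W$ from which the environment can force the following outcome for a single token:
\begin{equation}\label{force}
\text{it visits $T$ finitely often, or it is in $W_j$ after $j$ moves for some $j\ge0$.}
\end{equation}
A set $W$ is \emph{closed} if it is periodic and $G(W)=W$.

\begin{lemma}\label{closed}
The map $G$ preserves inclusion, and $G(W)$ is a closed set containing $W$. Trivial sets are closed, and $F$ permutes the closed sets. If $W$ is closed, then from every node of its side outside $W$ the controller can force the negation of \eqref{force}.
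\end{lemma}

\begin{proof}
Monotonicity and $W\subseteq G(W)$ are immediate. We claim that $F(G(W_1))=G(W)$. From $F(G(W_1))$ the environment forces one move into $G(W_1)$ and continues from there. Conversely, $W=F(W_1)\subseteq F(G(W_1))$, and from $G(W)\setminus W$ a strategy for \eqref{force} must force the next node into $G(W_1)$. This proves the claim.

Hence $G(W)$ is periodic, $G(W)_j=G(W_j)$, and $F$ permutes the closed sets. Concatenating two strategies gives $G(G(W))=G(W)$. The empty sets are closed by the requirement in Definition \ref{loopgame}, and the whole sides are clearly closed. The last statement follows from determinacy, since $W_j$ is periodic in $j$ and so \eqref{force} is $\omega$-regular.
\end{proof}

\section{Symbolic models for the NCS}

The following reduction combines three known tools: an abstraction enclosed between two perturbation levels \cite{Liu}, the subset construction for partial observation \cite{Reif}, and the breakpoint construction \cite{MH}. It is the only place where the details of the protocol are used.

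\begin{theorem}\label{model}
Fix $\theta\in\,]0,1]$, and suppose that each hardened type can meet its specification with a channel of its own. Then there is a loop game with decision nodes $s_1,\dots,s_m$ such that, with $z_n=\sum_i n_ie_{s_i}$,
\[
B^-(n)\le B_*(z_n)\le B^+(n)\qquad\text{for all }n\in\mathbb N_0^m .
\]
A finite-state controller for the relaxed loops uses $B_*(z_n)$ channels. If all specifications are safety specifications, the loop game is a safety game.
\end{theorem}

\begin{proof}
\emph{Quantization.} For a given type, let $L$ be a Lipschitz constant of the maps $\mathbf x(\tau,\cdot,u)$, $u\in U$, on the closed $(\varepsilon+1)$-neighborhood of the labels of $\mathcal Q$. Put $\eta=\theta/(L+1)$. The \emph{grid loop} has tolerances $(\delta+\theta/2,\mu+\eta,\varepsilon)$, and its states and samples are restricted to $\eta\mathbb Z^d$. Every finite behavior of a grid loop can be continued. Every behavior of a grid loop is one of the hardened loop, so the grid loops need at most $B^+(n)$ channels.

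Conversely, take a successful controller for the grid loops, and apply it to the original loops with each sample $y$ replaced by $[y]_\eta$. We show by induction that $q_t=[x_t]_\eta$ is a behavior of the grid loops under this controller. This is clear at $t=0$. If it holds up to $t$, then $q_t$ is within $\varepsilon$ of a label, because the controller is successful. The Lipschitz bound applies and gives
\[
\Vert q_{t+1}-\mathbf x(\tau,q_t,v_t)\Vert\le\eta/2+\delta+L\eta/2=\delta+\theta/2 .
\]
Also $\Vert[y]_\eta-q_t\Vert\le\mu+\eta$ for a sample $y$ of $x_t$. This completes the induction. The original loops therefore meet their specifications with precision $\varepsilon+\eta/2\le\varepsilon+\theta$.

\emph{Knowledge.} For a grid loop let $D_t$ be the set of last states of the runs matching $q_0,\dots,q_t$. Then $D_{t+1}$ is a function of $D_t$ and $q_{t+1}$. Call $(q_t,D_t)$ the hidden state. It is \emph{accepting} if $D_t$ contains a marked state and \emph{failed} if $D_t=\emptyset$. Only finitely many hidden states are not failed, and the specification asks for infinitely many accepting ones.

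A decision node is a triple $(c,K,O)$, defined as follows.
\begin{itemize}
\item The component $c$ records the held input and, during an iteration, its age and its sample and command once available.
\item The set $K$ consists of the hidden states compatible with the past decisions and observations of this loop.
\item The set $O\subseteq K$ is initially empty. If $O$ is empty, its next value consists of the nonaccepting elements of the next $K$. Otherwise it consists of the nonaccepting states reached from $O$ by a transition compatible with the new observation.
\end{itemize}
A decision node is accepting if $O=\emptyset$. An outcome node is a decision node together with an admissible decision, possibly the empty one. It is busy if the loop then occupies a channel, and its successors correspond to the possible next observations. Nodes with a failed state in $K$ are merged into one nonaccepting cycle. The resulting graph is finite.

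Consider a play that avoids this cycle. By K\"onig's lemma, some infinite sequence of hidden states is compatible with it. If $O$ is nonempty from some time on, the same lemma gives a compatible sequence that stays in $O$, hence is eventually nonaccepting. Conversely, a compatible sequence that is nonaccepting from some time on enters $O$ after the next time $O$ is empty, and never leaves it. So the play is accepting exactly when all compatible behaviors meet the specification.

By (A.4), the joint behaviors compatible with the observations of several loops are exactly the tuples of individually compatible behaviors. Hence successful controllers for the grid loops correspond to winning strategies in the population game, with the same number of channels.

Finally, remove the nodes from which the controller loses with a single token. No winning strategy visits them, and the initial nodes remain by hypothesis. Take the disjoint union over the types. Finite memory suffices by \cite{BL}. For safety specifications $O$ is always empty, so $T=S$.
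\end{proof}

\begin{remark}
The proof is unchanged if each grid transition or initial state with error between $\delta+\theta/2$ and $\delta+\theta$ is included or omitted at will. The model can therefore be constructed when the labels and tolerances are rational, $L$ is known, and the flow and the distance to $X_0$ can be approximated numerically.
\end{remark}

\section{Symbolic control design}

Fix a loop game. The controller will make its tokens follow a simulated population of lighter tokens. The key step is to find a function $h$ such that the excess of real over simulated mass in each set $W$ can be held below $h(W)$ forever. The proof uses uncrossing, a standard tool of combinatorial optimization \cite{Sch}.

\begin{lemma}\label{potential}
One can compute a function $h:\cF\to[0,\infty[$ that vanishes on the trivial sets and has the following properties:
\begin{itemize}
\item[(i)] on each side, $h$ is submodular with margin $7$;
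\item[(ii)] $h(W)\ge h(F(W))$ for all $W$, and $h(W)\ge h(F(W))+7$ if $W$ is not periodic;
\item[(iii)] $h(W)\ge h(G(W))+7$ if $W$ is periodic and not closed.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\chi(W,Z)=1$ if $W$ and $Z$ lie on the same side and cross, and $\chi(W,Z)=0$ otherwise. Extend $\chi$ to a symmetric bilinear form on $\mathbb R^{\cF}$. Since $F$ preserves inclusion,
\begin{equation}\label{chiF}
\chi(F(W),F(Z))\le\chi(W,Z).
\end{equation}
For a crossing pair $\pi=\{W,W'\}$ put $d_\pi=e_{W\cup W'}+e_{W\cap W'}-e_W-e_{W'}$. Then
\begin{equation}\label{uncross}
\chi(d_\pi,e_Z)\le0\ \text{ for all }Z,\qquad \chi(d_\pi,e_Z)=-1\ \text{ for }Z\in\pi .
\end{equation}
Indeed, a set comparable with one of $W,W'$ is comparable with their union or their intersection. A set comparable with both is contained in both or contains both, so it is comparable with the union and the intersection. A member of $\pi$ crosses the other member, but neither the union nor the intersection.

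Suppose that the linear inequalities (i)--(iii) have no real solution. By Farkas' lemma there are nonnegative weights $\lambda$ on crossing pairs, $\alpha$ on $\cF$, and $\kappa$ on periodic sets that are not closed, such that
\begin{equation}\label{farkas}
\sum_\pi\lambda(\pi)d_\pi+\sum_W\alpha(W)\bigl(e_{F(W)}-e_W\bigr)+\sum_W\kappa(W)\bigl(e_{G(W)}-e_W\bigr)=0 .
\end{equation}
Moreover $\kappa\ne0$, or $\lambda\ne0$, or $\alpha$ is positive on some nonperiodic set. We exclude these possibilities in turn.

Let $\psi(W)$ be the number of closed sets that cross $W$. Both $F$ and $G$ preserve inclusion, $F$ permutes the closed sets, and $G$ fixes them. Hence $\psi(F(W))\le\psi(W)$ and $\psi(G(W))\le\psi(W)$. Take the scalar product of \eqref{farkas} with $\psi$. By \eqref{uncross} every term is nonpositive, so every term is zero. By the second part of \eqref{uncross}, no pair with $\lambda(\pi)>0$ contains a closed set. Now take the scalar product of \eqref{farkas} with the indicator function of the closed sets. Every term of the first two sums is nonnegative, and the third sum gives $\sum_W\kappa(W)$. Thus $\kappa=0$.

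Put $\alpha'=\sum_W\alpha(W)e_{F(W)}$ and $D=\sum_\pi\lambda(\pi)d_\pi$. Equation \eqref{farkas} now reads $D=\alpha-\alpha'$. Suppose that $\lambda\ne0$. For a crossing pair,
\[
|W\cup W'|^2+|W\cap W'|^2-|W|^2-|W'|^2=2\,|W\setminus W'|\,|W'\setminus W|>0,
\]
so $D\ne0$. The entries of $D$ sum to zero, so $D(Z)<0$ for some $Z$. This $Z$ belongs to a pair with $\lambda(\pi)>0$, and $\alpha'(Z)>0$. By \eqref{uncross},
\[
\chi(\alpha,\alpha)-\chi(\alpha',\alpha')=\chi(D,\alpha+\alpha')<0 .
\]
But \eqref{chiF} gives $\chi(\alpha',\alpha')\le\chi(\alpha,\alpha)$. Thus $\lambda=0$.

We are left with $\alpha=\alpha'$. Then $\alpha$ is supported in the image of every power of $F$, that is, on periodic sets. This excludes the last possibility.

So (i)--(iii) have a solution $h_0$, which can be found by linear programming. Let $H=\max|h_0|$. Define $h=h_0+H$ on nontrivial sets and $h=0$ on trivial sets. For trivial $W$, (ii) reads $0\ge0$. In every other inequality, each value of $h_0$ on the left has increased by $H$ and each value on the right by at most $H$. Hence $h$ has all the required properties.
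\end{proof}

Let $z$ be a nonnegative vector on one side. A \emph{move} of $z$ distributes each amount $z(v)$ over $\Post(v)$, which gives a vector $z'$ on the other side. The move is \emph{$k$-integral} if the amounts sent along the edges are multiples of $1/k$. It can then be carried out by tokens of weight $1/k$.

The next lemma is a variant of the theorems of Hall and Rado \cite{Sch}. The fact that a margin lets submodularity survive rounding was used by Iwata \cite{Iwata}.

\begin{lemma}\label{hall}
Let $f$ be submodular with margin $1$ on the side opposite to $z$. Suppose that $z(\{v:\Post(v)\subseteq W\})\le f(W)$ for all $W$. Then $z$ has a move with $z'(W)\le f(W)$ for all $W$. If $kz$ is an integer vector for an integer $k\ge1$, the move can be taken $k$-integral.
\end{lemma}

\begin{proof}
Suppose first that $kz$ is an integer vector. The integer function $\lfloor kf\rfloor$ is submodular, since rounding lowers the left side of the defining inequality by less than $2$ and the margin of $kf$ is at least $1$. Place $kz(v)$ tokens on each $v$, and give each the list $\Post(v)$. For every $W$, at most $\lfloor kf(W)\rfloor$ tokens have their list inside $W$. We shrink the lists to singletons one at a time, keeping this property.

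Take a token with list $J$. Let $\rho(W)$ be $\lfloor kf(W)\rfloor$ minus the number of other tokens whose list lies in $W$. The function $\rho$ is submodular and nonnegative, so its zeros are closed under union. Also $\rho(W)\ge1$ whenever $J\subseteq W$. Hence some element of $J$ belongs to no set on which $\rho$ vanishes. Replacing $J$ by this element keeps the property. The final lists define the move.

For real $z$, apply this to $\lfloor kz\rfloor/k$ and take a convergent subsequence of the moves as $k\to\infty$.
\end{proof}

Fix $h$ as in Lemma \ref{potential}. Let $z$ and $g$ be nonnegative vectors on the same side, with $z$ integer. Their total masses may differ. Define the \emph{slack} of a set $W$ on that side by
\[
\sigma(W)=g(W)+h(W)-z(W).
\]

\begin{lemma}\label{step}
Suppose that $\sigma\ge-1$. If the vectors are on $S$, every move of $g$ can be answered by a $1$-integral move of $z$, and if they are on $A$, every move of $z$ can be answered by a move of $g$, so that the new slack satisfies
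\begin{equation}\label{slack}
\sigma'(W)\ge\min\bigl\{\sigma(F(W))+h(W)-h(F(W)),\ 2\bigr\}\qquad\text{for all }W.
\end{equation}
In the second case the answer can be taken $k$-integral if $kg$ is an integer vector.
\end{lemma}

\begin{proof}
Let $b(W)$ be the right side of \eqref{slack}, and put $h'=h-b$. Since $-1\le b\le2$, the function $h'$ is submodular with margin $7-6=1$. Moreover
\begin{equation}\label{before}
z(F(W))-g(F(W))=h(F(W))-\sigma(F(W))\le h'(W).
\end{equation}
We must achieve $z'(W)-g'(W)\le h'(W)$ for all $W$.

Suppose that the vectors are on $S$ and $g$ moves to $g'$. All the mass in $F(W)$ enters $W$, so $g(F(W))\le g'(W)$. By \eqref{before}, Lemma \ref{hall} applies to $z$ and $f(W)=g'(W)+h'(W)$, and gives the required move.

Suppose that the vectors are on $A$ and $z$ moves to $z'$. Write $\overline W=S\setminus W$. Mass can enter $\overline W$ only from $F(\overline W)$, so $z'(\overline W)\le z(F(\overline W))$. By \eqref{before},
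\[
g(\{a:\Post(a)\subseteq W\})=|g|-g(F(\overline W))\le|g|-z'(\overline W)+h'(\overline W).
\]
The right side is submodular in $W$ with margin $1$. Lemma \ref{hall} gives a move of $g$ with $g'(W)\le|g|-z'(\overline W)+h'(\overline W)$. This says that $z'(\overline W)-g'(\overline W)\le h'(\overline W)$ for all $W$.
\end{proof}

In particular, a nonnegative slack can be kept nonnegative forever. This is enough for safety. For B\"uchi objectives it is not, because a few real tokens could be neglected forever without violating any bound. The proof of the main result therefore moves one token at a time separately.

\begin{theorem}\label{main}
For every loop game, the computable constant $C=h(R)+1$ satisfies
\[
B_*(z)\le\frac{B_*(kz)}k+C\qquad\text{for all }z\in\mathbb N_0^S\text{ and all integers }k\ge1 .
\]
Consequently $V(z)\le B_*(z)\le V(z)+C$, and $V$ is computable to any accuracy.
\end{theorem}

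\begin{proof}
The controller of the real tokens simulates a population game that starts from $kz$. We call its tokens \emph{shadows} and give each the weight $1/k$. In the simulated game the controller's moves follow a strategy that wins with $B_*(kz)$ channels, while we are free to choose the environment's moves. From now on $z$ denotes the current vector of real tokens, $g$ the current weight of the shadows, and $\sigma$ their slack.

\emph{Episodes.} The play is divided into episodes of at least one move. At the beginning of each episode we will have
\begin{equation}\label{inv}
\sigma\ge0\text{ on all sets},\qquad\sigma\ge1\text{ on nonperiodic sets}.
\end{equation}
Initially $\sigma=h$, so \eqref{inv} holds by Lemma \ref{potential}(ii).

In each episode one token, real or shadow, is selected and handled as described below. Lemma \ref{step} is applied to the two populations without this token. Thus on $S$ the other real tokens answer the move of the other shadows, and on $A$ the other shadows answer the move of the other real tokens. The slack of these reduced populations is $\sigma+w$. Here $w(W)=0$ if the selected token is outside $W$. If it is inside, $w(W)=1$ for a real token and $w(W)=-1/k$ for a shadow.

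If the selected token is real, $\sigma+w$ starts nonnegative and stays so by \eqref{slack}. If it is a shadow, $\sigma+w$ starts at least $-1$ and stays so. In both cases Lemma \ref{step} applies throughout, and
\begin{equation}\label{always}
\sigma\ge-1\quad\text{at all times}.
\end{equation}

Suppose that the episode lasts $\ell\ge1$ moves, and use the subscripts $0$ and $\ell$ for its beginning and end. On a nonperiodic set, \eqref{slack} and Lemma \ref{potential}(ii) give $\sigma_\ell+w_\ell\ge2$, hence $\sigma_\ell\ge1$. Every periodic set on the final side has the form $Z_\ell$. Since $F(Z_{j+1})=Z_j$, iterating \eqref{slack} gives $(\sigma_\ell+w_\ell)(Z_\ell)\ge\min\{(\sigma_0+w_0)(Z),2\}$. Hence
\begin{equation}\label{net}
\sigma_\ell(Z_\ell)\ge\min\{\sigma_0(Z)+\Delta(Z),\,1\},\qquad\Delta(Z):=w_0(Z)-w_\ell(Z_\ell)\ge-1 .
\end{equation}

At the beginning of an episode, call a set \emph{low} if its slack is less than $1$. By \eqref{inv}, low sets are periodic. By \eqref{inv} and Lemma \ref{potential}(i), two crossing sets have total slack at least $7$. So the low sets form a chain, and any set that crosses a low set has slack greater than $6$. There are two kinds of episode.

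\emph{Repair episodes.} Suppose that some low set $W$ is not closed. By Lemma \ref{potential}(iii),
\[
g(G(W)\setminus W)\ge\sigma(G(W))-\sigma(W)+h(W)-h(G(W))>6 .
\]
Select a shadow in $G(W)\setminus W$, and choose its environment moves by a strategy that forces \eqref{force}. In any infinite play of the simulated game this shadow visits $T$ infinitely often, because the simulated controller wins. So it lies in $W_\ell$ after some number $\ell\ge1$ of moves, and the episode ends then.

The shadow starts outside $W$ and ends inside $W_\ell$. Hence $\Delta(W)=1/k$, and $\Delta(Z)\ge0$ for every periodic $Z$ with $Z\subseteq W$ or $Z\supseteq W$. Every other periodic set crosses $W$, so by \eqref{net} it ends with slack at least $1$. Therefore \eqref{inv} is restored. Moreover, following the periodic sets in time, $\min\{\sigma,1\}$ decreases on none of them, and on $W$ it increases by at least $1/k$ or reaches $1$. After at most $k|\cF|$ consecutive repair episodes, all low sets are closed.

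\emph{Service episodes.} Suppose that all low sets are closed. Select the next real token in a fixed cyclic order. Let $W$ be the largest low set that does not contain it; one exists because the empty set is low. By Lemma \ref{closed}, the controller can move this token so that it is outside $W_j$ after $j$ moves, for all $j$, and visits $T$ infinitely often. The episode ends at its first visit to $T$ after $\ell\ge1$ moves.

A low set $Z$ either contains the token at the beginning, or satisfies $Z\subseteq W$, in which case $Z_\ell$ does not contain it at the end. In both cases $\Delta(Z)\ge0$. Every other periodic set has $\sigma_0(Z)+\Delta(Z)\ge1-1=0$. So \eqref{net} restores \eqref{inv}.

\emph{Conclusion.} Every episode ends, and infinitely many are service episodes. Hence every real token visits $T$ infinitely often. Whenever the tokens are on $A$, \eqref{always} gives $z(R)\le g(R)+h(R)+1$, and $kg(R)$ is at most the number of channels of the simulated game. This proves the first inequality.

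Taking the infimum over $k$ in \eqref{defV} gives $V\le B_*\le V+C$. Applied to $kz$, this shows that the computable number $B_*(kz)/k$ is within $C/k$ of $V(z)$.
\end{proof}

\begin{remark}
Inequality \eqref{always} holds for every set, not only for $R$. If the simulated controller respects several counting constraints, for instance on channels and on processor slots, then the real controller respects all of them, divided by $k$, up to an additive constant.
\end{remark}

\begin{remark}
The system in Lemma \ref{potential} has $\nu=2^{|S|}+2^{|A|}$ unknowns, and each inequality has at most four nonzero coefficients, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, $h$ can be chosen with $C\le1+7\nu2^\nu$. We do not claim that this bound is of practical size.
\end{remark}

For safety games, $V$ has a description that involves only one token. Let $r$ be the indicator function of $R$. For $\varphi\in\mathbb R^S$ and $a\in A$ put $\widehat\varphi(a)=\max_{s\in\Post(a)}\varphi(s)$.

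\begin{definition}
The set $\Phi$ of \emph{prices} is the smallest subset of $\mathbb R^S$ that contains $0$ and, for all $\varphi_1,\dots,\varphi_l\in\Phi$ and every probability vector $(p_0,\dots,p_l)$, contains the function
\begin{equation}\label{rule}
\varphi(s)=\min_{a\in\Post(s)}\Bigl(p_0\,r(a)+\sum_{j=1}^lp_j\,\widehat\varphi_j(a)\Bigr).
\end{equation}
\end{definition}

\begin{theorem}\label{prices}
In a safety game, $V(z)=\sup_{\varphi\in\Phi}\langle\varphi,z\rangle$. Thus $B$ channels suffice only if $\langle\varphi,z\rangle\le B$ for every price $\varphi$, and under this condition $B_*(z)\le B+C$.
\end{theorem}

\begin{proof}
Let $P(z)$ be the supremum, which is finite because $0\le\varphi\le1$. We prove that $P\le B_*\le P+h(R)$ on integer vectors. Since $P$ is homogeneous, this gives $P=V$.

Fix $B$, and let $\mathcal Z$ be the set of integer vectors from which $B$ channels suffice. We show by induction on the construction of $\varphi\in\Phi$ that $\langle\varphi,z\rangle\le B$ on $\mathcal Z$. This is clear for $\varphi=0$. Let $\varphi$ be given by \eqref{rule}, and let $y$ be the vector on $A$ after a winning move from $z\in\mathcal Z$. Then $\langle r,y\rangle\le B$. For each $j$ the environment can send every token to a successor that maximizes $\varphi_j$. The result lies in $\mathcal Z$, so $\langle\widehat\varphi_j,y\rangle\le B$. Hence
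\[
\langle\varphi,z\rangle\le\Bigl\langle p_0r+\sum_jp_j\widehat\varphi_j,\,y\Bigr\rangle\le B .
\]
This proves $P\le B_*$.

Now put $\beta=P(z)$, and let $g$ be a nonnegative real vector on $S$ with $P(g)\le\beta$. We claim that $g$ can be moved to a vector $y$ with $\langle r,y\rangle\le\beta$ and $\langle\widehat\varphi,y\rangle\le\beta$ for all $\varphi\in\Phi$. The possible $y$ form a compact convex set. If the claim failed, finitely many of the constraints would already be inconsistent. The minimax theorem would then give prices $\varphi_j$ and a probability vector $p$ with
\[
\min_y\Bigl\langle p_0r+\sum_jp_j\widehat\varphi_j,\,y\Bigr\rangle>\beta .
\]
This minimum equals $\langle\varphi,g\rangle$ for the price \eqref{rule}, which contradicts $P(g)\le\beta$.

Every move from such a $y$ gives a vector $g'$ with $P(g')\le\beta$. So we can start from $g=z$, move $g$ on $S$ as in the claim, and apply Lemma \ref{step} at every move. The slack stays nonnegative, so at most $\beta+h(R)$ real tokens are ever busy.
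\end{proof}

We now return to Problem \ref{problem}.

\begin{theorem}\label{ncs}
Fix $m$ types satisfying {\rm(A.1)--(A.4)} and a margin $\theta\in\,]0,1]$. Suppose that each hardened type can meet its specification with a channel of its own. Let $V$ and $C$ belong to the loop game of Theorem \ref{model}. Then for every $n\in\mathbb N_0^m$:
\begin{itemize}
\item[(i)] every successful controller for the hardened loops needs at least $V(z_n)$ channels;
\item[(ii)] some successful finite-state controller for the relaxed loops uses at most $V(z_n)+C$ channels;
\item[(iii)] for every integer $k\in[1;|n|]$, the relaxed loops can be split into single loops and copies of one cluster of at most $k$ loops, each part having its own channels and its own successful finite-state controller, with a total of at most
\[
V(z_n)+\frac{C+m}{k}\,|n|+k
\]
channels.
\end{itemize}
For safety specifications, $V$ is given by Theorem \ref{prices}.
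\end{theorem}

\begin{proof}
Statements (i) and (ii) follow from Theorems \ref{model} and \ref{main}. For (iii), put $n'=\lfloor kn/|n|\rfloor$ componentwise and $q=\lfloor|n|/k\rfloor$. Then $qn'\le n$ and $k-m\le|n'|\le k$. Form $q$ clusters of composition $n'$. By (ii) they need at most
\[
q\bigl(V(z_{n'})+C\bigr)=V(z_{qn'})+qC\le V(z_n)+qC
\]
channels. At most $|n|-q(k-m)\le k+qm$ loops remain, and each receives its own channel.
\end{proof}

Given $\gamma>0$, take $k=\lceil(C+m)/\gamma\rceil$ in (iii). A game with at most $k$ tokens then yields a design within $\gamma|n|+k$ channels of the lower bound (i), however many loops there are.

\section{Illustrative examples}

The examples are given directly as games, with all decision nodes accepting.

\medskip
\textit{Deadlines.} A loop of type $i\in[1;m]$ rests at a node $s_i$ until the environment raises its only request by moving it to $c_i$. At $c_j$ the controller either makes one busy move, after which the loop is free forever, or, if $j\ge2$, waits and moves to $c_{j-1}$.

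Put $\varphi^0=0$, and obtain $\varphi^j$ from $\varphi^{j-1}$ by \eqref{rule} with $p=(1/j,1-1/j)$. By induction, $\varphi^j(c_i)=1/j$ for $i\le j$. One more application, with $p=(0,1)$, gives a price that is at least $1/j$ at $s_1,\dots,s_j$. Hence
\[
V(z_n)\ge\max_{j\in[1;m]}\frac{n_1+\dots+n_j}{j}.
\]
Equality holds by the classical demand argument \cite{BMR}. If serving earliest deadlines first fails with $B$ channels, then some window of $j$ periods contains the whole life of more than $Bj$ requests, and these have type at most $j$.

So $V$ need not be linear. With $N$ loops of each type, $N$ channels suffice. A table of slots fixed in advance must serve each loop of type $i$ in every window of $i$ periods, and so needs at least $N(1+1/2+\dots+1/m)$ channels.

\medskip
\textit{The constant must depend on the models.} Let $\ell_1,\dots,\ell_m$ be distinct primes. A loop of type $i$ chooses a phase once and is then busy every $\ell_i$ periods. With one loop of each type, the Chinese remainder theorem gives a time at which all are busy, so $B_*=m$. With $k=\prod_i\ell_i$ loops of each type spread evenly over the phases, $k\sum_i1/\ell_i$ channels suffice. Any valid constant is therefore at least $m-\sum_i1/\ell_i\ge m/2$.

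\medskip
\textit{A common signal destroys bounded rounding.} Suppose, outside our model, that the environment also chooses one bit per period for all loops. Each loop rests until the environment releases it, and the controller then chooses $0$ or $1$ for it. If this choice equals the next common bit, the loop is busy forever; otherwise it is free forever. A divisible population of mass $N$ splits every released portion evenly and needs $N/2$ channels. Against $N$ tokens, the environment releases one at a time and matches each choice, so $N$ channels are needed. Here each step causes an error of only half a token, and all the errors add up. Lemma \ref{potential} excludes this when the graph is fixed and the environment acts on each token separately.

\section{Conclusions}

For finitely many finite-state loop models with safety or B\"uchi objectives and separate worst-case uncertainties, the number of channels needed is a convex, homogeneous function of the population up to an additive constant. This function is computable to any accuracy, and for safety objectives it is generated by prices on a single loop. For nonlinear plants with finite input sets the same law holds up to an arbitrarily small margin in the tolerances, without incremental stability.

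We have not determined how fast the best constant grows with the size of the models. We have also not treated co-B\"uchi or general parity objectives. These restrict the eventual behavior of all loops at once, whereas a service episode attends to one loop at a time.

\end{document}
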